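# A Short Proof of Consistent Covariance Estimation for the Particle Filter

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Liu and Spall, extending a scalar result of Chan and Lai, estimate an asymptotic covariance matrix of the particle filter by grouping particles according to their initial ancestor. We give a short, self-contained proof that this estimator and its computable form are consistent. The setting is theirs: a fixed time horizon, multinomial resampling at every step, and finite limiting covariance terms. Weights and states may be unbounded. We give each initial particle an independent Gaussian mark, which its descendants inherit. The estimator is then the conditional covariance of a marked error, and the ordinary central limit theorem for that error forces it to converge.**

*Index Terms*—**particle filter, covariance estimation, central limit theorem, Gaussian multipliers**

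## I. Introduction

Liu and Spall [1] showed that a limiting covariance matrix $\Sigma$ of the particle filter (PF), with multinomial resampling at every step, can be estimated consistently from one run whenever it is finite. This paper gives a simpler proof of that theorem.

The filter is applied to a discrete-time state-space model

$$
\boldsymbol x_{k+1}=\boldsymbol f_k(\boldsymbol x_k,\boldsymbol\eta_k),\qquad \boldsymbol z_k=\boldsymbol h_k(\boldsymbol x_k,\boldsymbol v_k), \tag{1}
$$

with hidden states $\boldsymbol x_k\in\mathbb R^n$, observations $\boldsymbol z_k$ and noises $\boldsymbol\eta_k,\boldsymbol v_k$. Neither linearity nor Gaussian noise is assumed.

The PF goes back to [2], and central limit theorems for it appear in [3]–[5]. Chan and Lai [6] introduced the estimator studied here and proved the scalar theorem. Their proof, which [1] follows, expands a sum of squares by induction over alternating update and resampling steps. Besides a law of large numbers, it needs a lemma showing that no family of particles dominates, fourth moments of multinomial counts, and separate bounds for several cross terms.

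Later proofs for closely related estimators study pairs of ancestral lines. Lee and Whiteley [7] and Du and Guyader [8] treat bounded weights and bounded test functions. Cérou, Héas and Rousset [9] obtain mean square bounds from martingales indexed by coalescence patterns. These works also give rates of convergence, which finiteness of $\Sigma$ alone cannot provide.

Our proof makes no estimate on pairs of lines, cross terms, fourth moments or the largest family. The estimator is a sum of squares, one for each family. If we multiply the unsquared terms by independent standard normal variables and add them, the result is conditionally normal, with the estimator as its variance. The same sum is, up to a negligible term, an ordinary PF fluctuation in a model whose state has one extra, constant coordinate. It therefore has a normal limit, and this is possible only if its conditional variance converges.

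The last implication is known. It appears in Dümbgen and Zerial [10, proof of Theorem 2.1] and in Matsui and Mikosch [11, Lemma A.1]. Using one multiplier per group is familiar from the wild cluster bootstrap [12]. Our contribution is to treat the multipliers as part of the particle state, which reduces consistency to the classical limit theorem.

Section II fixes the notation, and Section III states and proves the theorem. The appendix proves the classical limit theorem in the form used, so no result on particle filters is assumed. It also treats vanishing weights and removes a moment condition from a companion result of [6].

## II. Problem Statement

### A. Particle Filter

The horizon $T$ and the observations $\boldsymbol z_{1:T}$ are fixed. All limits are taken as the number of particles $m$ tends to infinity. Let $p_k(\boldsymbol x_k|\boldsymbol x_{k-1})$ and $p_k(\boldsymbol z_k|\boldsymbol x_k)$ be the transition and observation densities, and let the proposal density $q_k(\boldsymbol x_k|\boldsymbol x_{1:k-1})$ dominate the former. For $k=1$ there is no conditioning on earlier states. Write $E_q$ for expectation over a path drawn from the proposals, and set

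$$
\alpha_k(\boldsymbol x_{1:k})=\frac{p_k(\boldsymbol x_k|\boldsymbol x_{k-1})\,p_k(\boldsymbol z_k|\boldsymbol x_k)}{q_k(\boldsymbol x_k|\boldsymbol x_{1:k-1})},\qquad Z_k=E_q[\alpha_1\cdots\alpha_k]. \tag{2}
$$

The formulas of [1] divide by the weights $\alpha_k$, so we first take them to be positive. Section IV-B allows them to vanish.

Start with ancestor labels $A_0^j=j$, $1\le j\le m$, and repeat the following for $k=1,\dots,T$.

*Update:* draw $\tilde{\boldsymbol x}_k^j\sim q_k(\cdot|\boldsymbol x_{1:k-1}^j)$ independently, and put $\tilde{\boldsymbol x}_{1:k}^j=(\boldsymbol x_{1:k-1}^j,\tilde{\boldsymbol x}_k^j)$.

*Reweight:* put $\bar\alpha_k=m^{-1}\sum_j\alpha_k(\tilde{\boldsymbol x}_{1:k}^j)$ and $w_k^j=\alpha_k(\tilde{\boldsymbol x}_{1:k}^j)/(m\bar\alpha_k)$.

*Resample:* draw $m$ pairs $(\boldsymbol x_{1:k}^j,A_k^j)$ independently, choosing $(\tilde{\boldsymbol x}_{1:k}^l,A_{k-1}^l)$ with probability $w_k^l$. Let $\#_k^l$ be the number of times $l$ is chosen.

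The *family* of the $i$th initial particle at time $k$ is $I_k^i=\{j:A_{k-1}^j=i\}$, and its weight is $W_k^i=\sum_{j\in I_k^i}w_k^j$. The PF estimator, normalized as in [13], is

$$
\hat{\boldsymbol x}_T=\sum_{j=1}^m w_T^j\tilde{\boldsymbol x}_T^j. \tag{3}
$$

### B. Error Decomposition

With $\boldsymbol u_0=E(\boldsymbol x_T|\boldsymbol z_{1:T})$,

$$
\hat{\boldsymbol x}_T-\boldsymbol x_T=(\hat{\boldsymbol x}_T-\boldsymbol u_0)+(\boldsymbol u_0-\boldsymbol x_T). \tag{4}
$$

The second term does not depend on the simulation. We are concerned only with the Monte Carlo error in estimating $\boldsymbol u_0$.

### C. Limit Distribution

Put $Z_0=g_0^*=\rho_0=1$ and

$$
L_T=\frac{\alpha_1\cdots\alpha_T}{Z_T},\qquad g_k^*=\frac{Z_k}{\alpha_1\cdots\alpha_k},\qquad \rho_k=\frac{\bar\alpha_1\cdots\bar\alpha_k}{Z_k}. \tag{5}
$$

Let $H_k^j=\rho_kg_k^*(\boldsymbol x_{1:k}^j)$, $\tilde H_k^j=\rho_kg_k^*(\tilde{\boldsymbol x}_{1:k}^j)$ and $\boldsymbol u_k(\boldsymbol x_{1:k})=E_q[\boldsymbol x_TL_T|\boldsymbol x_{1:k}]$. The matrix to be estimated is $\Sigma=\sum_{l=1}^{2T-1}\Sigma_l$, where

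$$
\begin{aligned}
\Sigma_{2k-1}&=E_q\big[(\boldsymbol u_k\boldsymbol u_k^\top-\boldsymbol u_{k-1}\boldsymbol u_{k-1}^\top)\,g_{k-1}^*\big],\\
\Sigma_{2k}&=E_q\big[(\boldsymbol u_kg_k^*-\boldsymbol u_0)(\boldsymbol u_kg_k^*-\boldsymbol u_0)^\top/g_k^*\big].
\end{aligned} \tag{6}
$$

We assume only that these quantities exist.

**Assumption (A).** $0<Z_k<\infty$ for $k\le T$, $E_q[\|\boldsymbol x_T\|L_T]<\infty$, and $\Sigma_1,\dots,\Sigma_{2T-1}$ have finite entries.

The last condition is written $\det(\Sigma_k)<\infty$ in [1]. The matrices may be singular.

Under (A), $\Sigma$ is the limiting covariance of $\sqrt m(\rho_T\hat{\boldsymbol x}_T-\boldsymbol u_0)$. References [1] and [13] state this limit without the factor $\rho_T$, but in general the factor cannot be dropped. This does not affect the consistency theorem. Section IV-C gives both limits.

## III. Estimator of $\Sigma$

Following [1] and [6], define

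$$
\begin{aligned}
\tilde M_{2k-1}^i&=\sum_{j\in I_k^i}\big[\boldsymbol u_k(\tilde{\boldsymbol x}_{1:k}^j)-\boldsymbol u_{k-1}(\boldsymbol x_{1:k-1}^j)\big]H_{k-1}^j,\\
\tilde M_{2k}^i&=\sum_{j\in I_k^i}(\#_k^j-mw_k^j)\big[\boldsymbol u_k(\tilde{\boldsymbol x}_{1:k}^j)\tilde H_k^j-\boldsymbol u_0\big],
\end{aligned} \tag{7}
$$

and

$$
S^i=\sum_{l=1}^{2T-1}\tilde M_l^i,\qquad \tilde\Sigma=\frac1m\sum_{i=1}^mS^i(S^i)^\top. \tag{8}
$$

### A. Computable Form

A sum over $I_{k-1}^i$ with multiplicities $\#_{k-1}^j$ is a sum over the resampled paths indexed by $I_k^i$. Hence, for $2\le k\le T$,

$$
\begin{aligned}
\tilde M_{2k-2}^i+\tilde M_{2k-1}^i={}&\sum_{j\in I_k^i}\big[\boldsymbol u_k(\tilde{\boldsymbol x}_{1:k}^j)H_{k-1}^j-\boldsymbol u_0\big]\\
&-m\sum_{j\in I_{k-1}^i}w_{k-1}^j\big[\boldsymbol u_{k-1}(\tilde{\boldsymbol x}_{1:k-1}^j)\tilde H_{k-1}^j-\boldsymbol u_0\big].
\end{aligned} \tag{9}
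$$

Add these identities to $\tilde M_1^i=\boldsymbol u_1(\tilde{\boldsymbol x}_1^i)-\boldsymbol u_0$. Since $mw_k^j\tilde H_k^j=H_{k-1}^j$, the terms in $\boldsymbol u_1,\dots,\boldsymbol u_{T-1}$ cancel. Since also $L_T(\tilde{\boldsymbol x}_{1:T}^j)H_{T-1}^j=\rho_Tmw_T^j$, we obtain

$$
S^i=\rho_T\,m\sum_{j\in I_T^i}w_T^j\tilde{\boldsymbol x}_T^j-N^i\boldsymbol u_0,\qquad N^i=1+\sum_{k=1}^{T-1}\big(|I_{k+1}^i|-mW_k^i\big). \tag{10}
$$

The computable form in [1] replaces $\rho_T$ by $1$ and $\boldsymbol u_0$ by $\hat{\boldsymbol x}_T$:

$$
\hat S^i=m\sum_{j\in I_T^i}w_T^j\tilde{\boldsymbol x}_T^j-N^i\hat{\boldsymbol x}_T,\qquad \hat\Sigma=\frac1m\sum_{i=1}^m\hat S^i(\hat S^i)^\top. \tag{11}
$$

**Theorem** ([1], [6]). *For the filter of Section II-A, under (A), $\tilde\Sigma\xrightarrow{p}\Sigma$ and $\hat\Sigma\xrightarrow{p}\Sigma$.*

### B. Proof

Let $\varepsilon_1,\dots,\varepsilon_m$ be independent $N(0,1)$ variables, independent of the filter. We call them *marks*.

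**Lemma 1.** *For each $m$, let $(a^1,\dots,a^m)$ be a real random vector independent of the marks. If $\sum_i\varepsilon_ia^i\xrightarrow{\text{dist}}N(0,v)$ for a constant $v\ge0$, then $V=\sum_i(a^i)^2\xrightarrow{p}v$.*

*Proof.* Given the $a^i$, the sum is $N(0,V)$. Its characteristic function is therefore $Ee^{-t^2V/2}$, which tends to $e^{-t^2v/2}$. Taking $t^2=2$ and $t^2=4$ gives

$$
E(e^{-V}-e^{-v})^2=Ee^{-2V}-2e^{-v}Ee^{-V}+e^{-2v}\to0.\qquad\blacksquare
$$

Give each particle the mark of its ancestor, by setting $\xi_k^j=(\varepsilon_{A_{k-1}^j},\tilde{\boldsymbol x}_{1:k}^j)$. For a function $F(\varepsilon,\boldsymbol x_{1:k})$, put

$$
Q_kF=\int F\,q_k(\boldsymbol x_k|\boldsymbol x_{1:k-1})\,d\boldsymbol x_k,\qquad \pi_k(F)=E_q[F/g_{k-1}^*],
$$

where under $E_q$ the mark $\varepsilon$ is independent of the path. Each $\pi_k$ is a probability measure.

Let $\mathcal G_0$ be trivial. For $k\ge1$, let $\mathcal G_k$ be generated by the marks and all draws up to and including the $k$th update. Given $\mathcal G_{k-1}$, the particles $\xi_k^1,\dots,\xi_k^m$ are i.i.d. with law $\pi_k^m$, where

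$$
\pi_1^m=\pi_1,\qquad \pi_k^m(F)=\sum_jw_{k-1}^j\,Q_kF(\xi_{k-1}^j)\quad(k\ge2). \tag{12}
$$

Thus the marked particles form an ordinary PF. Its sampling error at step $k$ is

$$
\Delta_k(F)=m^{-1/2}\sum_j\big[F(\xi_k^j)-\pi_k^m(F)\big].
$$

The next lemma is the classical law of large numbers and central limit theorem. It involves no genealogy, and is proved in Section IV-A.

**Lemma 2.** *Suppose that $0<Z_k<\infty$ for $k\le T$.*

*(i) If $F\in L^1(\pi_k)$, then $\pi_k^m(F)$ and $m^{-1}\sum_jF(\xi_k^j)$ both tend to $\pi_k(F)$ in probability.*

*(ii) If $F_k\in L^2(\pi_k)$ for each $k$, then $\sum_{k=1}^T\Delta_k(F_k)\xrightarrow{\text{dist}}N\big(0,\sum_{k=1}^T\operatorname{Var}_{\pi_k}F_k\big)$.*

Part (i) gives $\bar\alpha_k\xrightarrow{p}Z_k/Z_{k-1}$, so $\rho_k\xrightarrow{p}1$. Applied also to the coordinates of $\alpha_T\boldsymbol x_T$, it gives $\hat{\boldsymbol x}_T\xrightarrow{p}\boldsymbol u_0$.

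*Proof of the theorem.* Symmetric matrices converge when all their quadratic forms do. We therefore fix $\boldsymbol\theta\in\mathbb R^n$ and replace $\boldsymbol u_k,\hat{\boldsymbol x}_T,\tilde M_l^i,S^i,\hat S^i$ by their inner products with $\boldsymbol\theta$. All quantities in (6)–(11) are then scalar valued.

*Step 1: the variance.* Put $\phi_k=u_kg_{k-1}^*$ and $\Sigma_0=0$. We have $E_qu_k=u_0$ and $E_q[1/g_k^*]=1$. So $\pi_k(\phi_k)=u_0$, and expanding the square in (6) gives $\Sigma_{2k-2}=E_q[u_{k-1}^2g_{k-1}^*]-u_0^2$. Consequently

$$
\Sigma_{2k-2}+\Sigma_{2k-1}=\pi_k(\phi_k^2)-u_0^2=\operatorname{Var}_{\pi_k}\big(\varepsilon(\phi_k-u_0)\big). \tag{13}
$$

In particular, (A) implies that $\varepsilon\phi_k\in L^2(\pi_k)$.

*Step 2: consistency of $\tilde\Sigma$.* The first bracket in (9) is the function $\rho_{k-1}\phi_k-u_0$ evaluated at $\tilde{\boldsymbol x}_{1:k}^j$. Because $Q_k\phi_k=u_{k-1}g_{k-1}^*$, the second is $\rho_{k-1}Q_k\phi_k-u_0$ evaluated at $\tilde{\boldsymbol x}_{1:k-1}^j$. Multiply (9) by $m^{-1/2}\varepsilon_i$ and sum over $i$. By (12), the result is

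$$
\rho_{k-1}\Delta_k(\varepsilon\phi_k)-u_0\Delta_k(\varepsilon).
$$

For $k=1$ this expression equals $m^{-1/2}\sum_i\varepsilon_i\tilde M_1^i$. Summing over $k$ gives

$$
m^{-1/2}\sum_{i=1}^m\varepsilon_iS^i=\sum_{k=1}^T\Delta_k\big(\varepsilon(\phi_k-u_0)\big)+\sum_{k=1}^T(\rho_{k-1}-1)\,\Delta_k(\varepsilon\phi_k). \tag{14}
$$

Each $\Delta_k(\varepsilon\phi_k)$ is $O_p(1)$ by Lemma 2(ii), so the last sum tends to zero in probability. Lemma 2(ii) and (13) now yield

$$
m^{-1/2}\sum_{i=1}^m\varepsilon_iS^i\xrightarrow{\text{dist}}N(0,\Sigma). \tag{15}
$$

The $S^i$ do not depend on the marks. Lemma 1 with $a^i=m^{-1/2}S^i$ gives $\tilde\Sigma\xrightarrow{p}\Sigma$.

*Step 3: consistency of $\hat\Sigma$.* Given $\mathcal G_k$, the count $|I_{k+1}^i|$ is binomial with parameters $m$ and $W_k^i$. The summands of $N^i-1$ are therefore martingale differences with conditional variances at most $mW_k^i$. Since $\sum_iW_k^i=1$, it follows that $E[m^{-1}\sum_i(N^i)^2]\le T$.

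By (10) and (11), $\hat S^i=S^i/\rho_T+N^i(u_0/\rho_T-\hat x_T)$. The triangle inequality in $\mathbb R^m$ gives

$$
\Big|\hat\Sigma^{1/2}-\frac{\tilde\Sigma^{1/2}}{\rho_T}\Big|\le\Big|\frac{u_0}{\rho_T}-\hat x_T\Big|\,\Big(\frac1m\sum_i(N^i)^2\Big)^{1/2}\xrightarrow{p}0.
$$

Hence $\hat\Sigma\xrightarrow{p}\Sigma$. $\blacksquare$

## IV. Appendix

### A. Proof of Lemma 2

We use the standard method of truncation and conditional characteristic functions; compare [4], [5]. Write $F^c=F\,\mathbf 1_{\{|F|\le c\}}$. For $k\ge2$ and $F$ nonnegative or $\pi_k$-integrable, the definitions give

$$
\pi_{k-1}(\alpha_{k-1}Q_kF)=\frac{Z_{k-1}}{Z_{k-2}}\,\pi_k(F). \tag{16}
$$

By (12), (16) and induction, the $\xi_k^j$ almost surely avoid any given $\pi_k$-null set. So all the expressions below are almost surely defined.

(i) We use induction on $k$. The first claim is trivial for $k=1$. For $k\ge2$, the induction hypothesis and (16) give

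$$
\pi_k^m(F)=\frac{m^{-1}\sum_j(\alpha_{k-1}Q_kF)(\xi_{k-1}^j)}{\bar\alpha_{k-1}}\xrightarrow{p}\pi_k(F).
$$

For the second claim, conditional independence gives

$$
E\Big[\Big|\frac1m\sum_jF(\xi_k^j)-\pi_k^m(F)\Big|\;\Big|\;\mathcal G_{k-1}\Big]\le\frac{c}{\sqrt m}+2\pi_k^m(|F-F^c|).
$$

The right side tends in probability to $2\pi_k(|F-F^c|)$, which is arbitrarily small for large $c$. So the left side tends to zero in probability. The conditional Markov inequality and bounded convergence complete the induction.

(ii) Let $\chi_k(F)=E[e^{\mathrm i\Delta_k(F)}|\mathcal G_{k-1}]$, where $\mathrm i^2=-1$. We claim that, for $F\in L^2(\pi_k)$,

$$
\chi_k(F)\xrightarrow{p}\exp\big(-\tfrac12\operatorname{Var}_{\pi_k}F\big). \tag{17}
$$

If $|F|\le c$, Taylor's formula gives

$$
\chi_k(F)=\Big(1-\frac{\operatorname{Var}_{\pi_k^m}F}{2m}+r_m\Big)^m,\qquad |r_m|\le(2c)^3m^{-3/2},
$$

and (17) follows from (i). For general $F$,

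$$
|\chi_k(F)-\chi_k(F^c)|^2\le E\big[\Delta_k(F-F^c)^2\,\big|\,\mathcal G_{k-1}\big]\le\pi_k^m\big((F-F^c)^2\big)\xrightarrow{p}\pi_k\big((F-F^c)^2\big).
$$

As $c\to\infty$, this limit tends to zero and $\operatorname{Var}_{\pi_k}F^c\to\operatorname{Var}_{\pi_k}F$. This proves (17).

Now put $v_k=\operatorname{Var}_{\pi_k}F_k$ and $D_k=\sum_{l\le k}\Delta_l(F_l)$, with $D_0=0$. Since $D_{k-1}$ is $\mathcal G_{k-1}$-measurable, (17) and bounded convergence give, for every real $t$,

$$
\big|Ee^{\mathrm itD_k}-e^{-t^2v_k/2}Ee^{\mathrm itD_{k-1}}\big|\le E\big|\chi_k(tF_k)-e^{-t^2v_k/2}\big|\to0.
$$

Hence $Ee^{\mathrm itD_T}\to e^{-t^2(v_1+\dots+v_T)/2}$. $\blacksquare$

### B. Vanishing Weights

Suppose only that $\alpha_k\ge0$. Put $w_k^j=1/m$ if $\bar\alpha_k=0$, and read every other quotient with zero denominator as zero. The proofs above need two observations.

First, step $k$ of the proof of Lemma 2 is carried out on the event $\{\rho_{k-1}>0\}$, with $\Delta_k$ set to zero elsewhere. This event belongs to $\mathcal G_{k-1}$, and its probability tends to one by the induction hypothesis in (i).

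Second, $\boldsymbol u_k$ vanishes wherever $\alpha_1\cdots\alpha_k$ does. So (13) is unchanged. On $\{\rho_T>0\}$, the identity $mw_k^j\tilde H_k^j=H_{k-1}^j$ remains true after multiplication by $\boldsymbol u_k(\tilde{\boldsymbol x}_{1:k}^j)$, which is the only way it was used.

Thus (10) and (14) hold on $\{\rho_T>0\}$, whose probability tends to one, and all the limits are unchanged.

### C. The Error of $\hat{\boldsymbol x}_T$

This subsection is not needed for the theorem. Let $\Sigma^\circ$ be defined like $\Sigma$, with the function $\boldsymbol x_T$ replaced by $\boldsymbol x_T-\boldsymbol u_0$. Put

$$
\hat C^i=m\sum_{j\in I_T^i}w_T^j(\tilde{\boldsymbol x}_T^j-\hat{\boldsymbol x}_T),\qquad \hat\Sigma^\circ=\frac1m\sum_i\hat C^i(\hat C^i)^\top.
$$

**Corollary.** *Consider the filter of Section II-A.*

*(i) Under (A), $\sqrt m(\rho_T\hat{\boldsymbol x}_T-\boldsymbol u_0)\xrightarrow{\text{dist}}N(0,\Sigma)$.*

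*(ii) If $\boldsymbol u_0$ exists and (A) holds for the function $\boldsymbol x_T-\boldsymbol u_0$, then $\sqrt m(\hat{\boldsymbol x}_T-\boldsymbol u_0)\xrightarrow{\text{dist}}N(0,\Sigma^\circ)$ and $\hat\Sigma^\circ\xrightarrow{p}\Sigma^\circ$.*

The scalar versions are in [6, Corollary 1 and Theorem 1]. There, consistency of $\hat\Sigma^\circ$ is proved under the additional condition $E_q\prod_k(\alpha_k+\alpha_k^2)<\infty$, which we do not need.

*Proof.* (i) The proof of (15) uses only that the marks are i.i.d., independent of the filter, and have second moment one. Take them all equal to $1$. Since $\sum_iN^i=m$, (10) gives $\sum_iS^i=m(\rho_T\hat{\boldsymbol x}_T-\boldsymbol u_0)$. The Cramér–Wold device finishes the proof.

(ii) We have used no property of the function $\boldsymbol x_T$ other than (A), so we may replace it by $\boldsymbol x_T-\boldsymbol u_0$. Then $S^i$ becomes $\rho_TC^i$, where $C^i=m\sum_{j\in I_T^i}w_T^j(\tilde{\boldsymbol x}_T^j-\boldsymbol u_0)$. As $\rho_T\xrightarrow{p}1$, part (i) gives the normal limit, and the theorem gives $m^{-1}\sum_iC^i(C^i)^\top\xrightarrow{p}\Sigma^\circ$. By the triangle inequality, it remains to show that

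$$
\frac1m\sum_i\|\hat C^i-C^i\|^2=m\|\hat{\boldsymbol x}_T-\boldsymbol u_0\|^2\sum_i(W_T^i)^2\xrightarrow{p}0.
$$

The factor $m\|\hat{\boldsymbol x}_T-\boldsymbol u_0\|^2$ is $O_p(1)$. With Gaussian marks, Lemma 2(i) gives

$$
\sum_i\varepsilon_iW_T^i\xrightarrow{p}\frac{\pi_T(\varepsilon\alpha_T)}{\pi_T(\alpha_T)}=0.
$$

Lemma 1 with $v=0$ then gives $\sum_i(W_T^i)^2\xrightarrow{p}0$. $\blacksquare$

The two covariances can differ. If $T=n=1$, $q_1$ is uniform on $(0,1)$ and $L_1(x)=2x$, then $\Sigma=16/45$ and $\Sigma^\circ=8/135$. Confidence regions centered at $\hat{\boldsymbol x}_T$ should therefore use $\hat\Sigma^\circ$.
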